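\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Stochastic gradient pricing in communication networks]{Stochastic gradient pricing in communication networks: a short proof of the error bounds without optimal prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Rokhlin \cite{Rokhlin2019} studied a pricing scheme for a network with $N$ users, in which each update of the link prices uses the reaction of a single randomly chosen user. His main theorem states that after $T$ updates the expected capacity violation and the expected utility loss are $O(T^{-1/4})$, uniformly in $N$.

We give a short, self-contained proof of this theorem, with the same assumptions, algorithm and constants. It does not use the dual function, strong duality, the Kuhn--Tucker theorem or the existence of optimal prices. Instead, the iterates are compared with an explicit price vector, which puts the maximal price on the links overloaded by the mean traffic and leaves the other links free. Both error bounds then follow from one chain of inequalities.

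{\it Key words and phrases}: network utility maximization, stochastic gradient descent, regret, exact penalty

\section*{Introduction}
In the model of Kelly, Maulloo and Tan \cite{Kelly1998}, $N$ users share $m$ links with capacities $b^j>0$. The route of user $i$ is a nonzero vector $R_i\in\{0,1\}^m$, whose unit entries mark the links it uses. Let $R$ be the matrix with columns $R_i$. A rate $x^i\ge 0$ brings user $i$ the utility $u_i(x^i)$, and the target allocation $x^*$ solves the problem
\begin{equation}\label{num}
u(x)=\sum_{i=1}^N u_i(x^i)\to\max,\qquad Rx\le b,\quad x\in\mathbb R_+^N.
\end{equation}
The network influences the users through link prices $\lambda\in\mathbb R^m_+$, to which they react by choosing
\begin{equation}\label{reaction}
\overline x^i(\lambda)=\arg\max_{s\ge 0}\bigl(u_i(s)-\langle\lambda,R_i\rangle s\bigr).
\end{equation}

Low and Lapsley \cite{Low1999} move the prices in the direction of the excess demand $R\overline x(\lambda)-b$. Rokhlin \cite{Rokhlin2019} replaces this vector by an estimate obtained from one random user, and shows that the reaction to the averaged prices is nearly feasible and nearly optimal. His proof is built around an optimal price vector $\lambda^*$. Strong duality provides $\lambda^*$, the Kuhn--Tucker conditions place it in a cube, and the subdifferential formula for conjugate functions gives the gradient of the dual function. A regret estimate then bounds the dual error, and strong concavity converts this into a bound for the rates, as in Beck, Nedi\'c, Ozdaglar and Teboulle \cite{Beck2014}.

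We know of no simpler proof in the literature, and related analyses also rely on duality. Roth, Slivkins, Ullman and Wu \cite{Roth2017}, extending \cite{Roth2016}, use it to learn prices that induce a given expected demand from random buyers with strongly concave valuations. Vorontsova et al.\ \cite{Vorontsova2021} give a primal--dual analysis of the stochastic method for (\ref{num}). They obtain faster, high-probability bounds for a different output, the average of the reactions, using strong duality and a bound on $\|\lambda^*\|$.

In Section \ref{sec:main} we remove $\lambda^*$ and the dual function from the argument, together with the results needed to handle them. What replaces them is the observation that dropping one unit of excess traffic costs at most the largest marginal utility (Lemma \ref{lem:cut}). The regret estimate and the strong concavity inequality are retained from \cite{Rokhlin2019}, and each is proved here in a few lines. Only calculus of one variable and the inequalities of Cauchy--Schwarz and Jensen are taken for granted. Section \ref{sec:ex} illustrates Lemma \ref{lem:cut}.

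The ideas we combine are known in other settings. Playing a no-regret algorithm against best responses is how Freund and Schapire \cite{Freund1999} prove the minimax theorem; see also Nesterov \cite{Nesterov2009}. Balseiro, Lu and Mirrokni \cite{Balseiro2023} test a regret bound at a price vector supported on an exhausted resource. Lemma \ref{lem:cut} is an elementary case of exact penalization \cite{Zangwill1967,Clarke1983}, and a flat charge per congested link appears in the rate control algorithm of Kar, Sarkar and Tassiulas \cite{Kar2001}. Our contribution is to apply these ideas to the \emph{expected} average traffic, which yields the theorem of \cite{Rokhlin2019} directly and with no loss in the constants.

\emph{Notation.} Superscripts denote components of vectors, and $a^+=\max\{a,0\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\|x\|_1=\sum_i|x^i|$. Thus $\|x\|_1^2\le N\|x\|^2$ on $\mathbb R^N$.

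\section{The main result}\label{sec:main}
Throughout we work under the two assumptions of \cite{Rokhlin2019}, with constants $B,\sigma>0$.

\begin{assumption}\label{as:1}
Each $u_i$ is of class $C^2$ in a neighbourhood of $\mathbb R_+$, with $u_i(0)=0$ and $0<u_i'(0)\le B$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $u_i$ satisfies $u_i''\le-N\sigma$ on $\mathbb R_+$.
\end{assumption}

A solution $x^*$ of (\ref{num}) exists by compactness. Put
\[
\mathscr L(x,\lambda)=u(x)+\langle\lambda,b-Rx\rangle,\qquad x\in\mathbb R^N_+,\quad\lambda\in\mathbb R^m_+.
\]
This function is concave in $x$ and affine in $\lambda$.

We begin with the scalar problem (\ref{reaction}). Let $p=\langle\lambda,R_i\rangle\ge0$ and $\varphi(s)=u_i(s)-ps$. The derivative $u_i'$ is strictly decreasing, and $u_i'(s)\le B-N\sigma s$. So the maximizer $\overline x^i=\overline x^i(\lambda)$ is $0$ if $u_i'(0)\le p$, and is the unique root of $u_i'(s)=p$ otherwise. In both cases $0\le u_i'(\overline x^i)\le B-N\sigma\overline x^i$, whence
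\begin{equation}\label{bounds}
0\le u_i'(\overline x^i(\lambda))\le B,\qquad 0\le N\overline x^i(\lambda)\le B/\sigma.
\end{equation}
In both cases also $\varphi'(\overline x^i)(s-\overline x^i)\le0$ for $s\ge0$, so Taylor's formula gives $\varphi(s)+\frac{N\sigma}2(s-\overline x^i)^2\le\varphi(\overline x^i)$. Taking $s=x^i$ and summing over $i$, we obtain
\begin{equation}\label{growth}
\mathscr L(x,\lambda)+\frac\sigma2\|x-\overline x(\lambda)\|_1^2\le\mathscr L(\overline x(\lambda),\lambda),\qquad x\in\mathbb R^N_+,\quad\lambda\in\mathbb R^m_+.
\end{equation}

The next lemma supplies the price vector that we use in place of $\lambda^*$.

\begin{lemma}\label{lem:cut}
Given $y\in\mathbb R^N_+$, put $\mu^j=B$ if $(Ry)^j>b^j$, and $\mu^j=0$ otherwise. Then $\mathscr L(y,\mu)\le u(x^*)$.
\end{lemma}

\begin{proof}
Start from $y$ and visit the links in turn. If the current load of link $j$ exceeds $b^j$, scale down the rates of its users until the load equals $b^j$. Loads never increase. Hence the final allocation $v\le y$ is feasible, and the total rate removed at link $j$ is at most $((Ry)^j-b^j)^+$. Since $u_i'\le B$ on $\mathbb R_+$,
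\[
u(y)-u(v)\le B\sum_{i=1}^N(y^i-v^i)\le B\sum_{j=1}^m\bigl((Ry)^j-b^j\bigr)^+=\langle\mu,Ry-b\rangle .
\]
Thus $\mathscr L(y,\mu)\le u(v)\le u(x^*)$.
\end{proof}

We now describe the algorithm of \cite{Rokhlin2019}. Let $\Lambda=[0,B]^m$, and let $\Pi_\Lambda$ clip each coordinate to $[0,B]$. Fix $K>0$ and $\lambda_1\in\Lambda$, and draw users $\xi_2,\xi_3,\dots$ independently and uniformly from $\{1,\dots,N\}$. For $t\ge1$ put
\begin{equation}\label{sgd}
x_t=\overline x(\lambda_t),\qquad z_t=b-NR_{\xi_{t+1}}x_t^{\xi_{t+1}},\qquad
\lambda_{t+1}=\Pi_\Lambda\Bigl(\lambda_t-\frac K{\sqrt t}\,z_t\Bigr).
\end{equation}
Each of these random vectors takes finitely many values, so all expectations below exist. The constants in the error bounds are
\[
L^2=\sum_{j=1}^m\max\Bigl\{b^j,\frac B\sigma-b^j\Bigr\}^2,\qquad D=\frac{mB^2}{2K}+KL^2 .
\]

The second lemma is the regret bound of Zinkevich \cite{Zinkevich2003}, which also underlies \cite[Lemma 2]{Rokhlin2019}. We write its proof as a single telescoping sum.

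\begin{lemma}\label{lem:regret}
For every nonrandom $\mu\in\Lambda$ and every $T\ge1$,
\[
\sum_{t=1}^T\mathsf E\bigl(\mathscr L(x_t,\lambda_t)-\mathscr L(x_t,\mu)\bigr)\le D\sqrt T .
\]
\end{lemma}

\begin{proof}
Since $\xi_{t+1}$ is independent of $\lambda_t$, we have $\mathsf E(z_t\,|\,\lambda_t)=b-Rx_t$. So the $t$-th summand equals $\mathsf E\langle z_t,\lambda_t-\mu\rangle$. By (\ref{bounds}), $b^j-B/\sigma\le z_t^j\le b^j$, and thus $\|z_t\|\le L$. Clipping moves no coordinate away from $\mu^j$, so
\[
\|\lambda_{t+1}-\mu\|^2\le\|\lambda_t-\mu\|^2-\frac{2K}{\sqrt t}\langle z_t,\lambda_t-\mu\rangle+\frac{K^2L^2}t .
\]
The numbers $d_t=D-\|\lambda_t-\mu\|^2/(2K)$ lie in $[KL^2,D]$, and $1/(2\sqrt t)\le\sqrt t-\sqrt{t-1}$. Therefore
\[
\langle z_t,\lambda_t-\mu\rangle\le\sqrt t\,(d_{t+1}-d_t)+\frac{KL^2}{2\sqrt t}\le\sqrt t\,d_{t+1}-\sqrt{t-1}\,d_t .
\]
The right-hand sides add up to $\sqrt T\,d_{T+1}\le D\sqrt T$.
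\end{proof}

We can now prove \cite[Theorem 1]{Rokhlin2019}. The averaging in the proof follows the pattern of \cite{Freund1999}, and the first and last steps follow \cite{Beck2014,Rokhlin2019}.

\begin{theorem}\label{th:1}
Let $\lambda_t$ be given by (\ref{sgd}), and let $\overline\lambda_T=\frac1T\sum_{t=1}^T\lambda_t$. Then for all $T\ge1$ and $j=1,\dots,m$,
\begin{align}
\mathsf E\Bigl(\sum_{i=1}^NR_i^j\,\overline x^i(\overline\lambda_T)-b^j\Bigr)^+&\le\sqrt{\frac{2D}\sigma}\,\frac1{T^{1/4}},\label{feas}\\
u(x^*)-\mathsf Eu(\overline x(\overline\lambda_T))&\le B\sqrt{\frac{2D}\sigma}\,\frac1{T^{1/4}}.\label{opt}
\end{align}
\end{theorem}

\begin{proof}
Put $\widehat x=\overline x(\overline\lambda_T)$ and $y=\frac1T\sum_{t=1}^T\mathsf Ex_t$. Let $\mu\in\Lambda$ be the vector assigned to $y$ in Lemma \ref{lem:cut}. It is nonrandom, because $y$ is. Feasibility of $x^*$ gives $u(x^*)\le\mathscr L(x^*,\overline\lambda_T)$, and so
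\begin{align*}
u(x^*)+\frac\sigma2\,\mathsf E\|\widehat x-x^*\|_1^2
&\le\mathsf E\mathscr L(\widehat x,\overline\lambda_T)&&\text{by (\ref{growth})}\\
&=\frac1T\sum_{t=1}^T\mathsf E\mathscr L(\widehat x,\lambda_t)&&\text{as $\mathscr L$ is affine in $\lambda$}\\
&\le\frac1T\sum_{t=1}^T\mathsf E\mathscr L(x_t,\lambda_t)&&\text{as $x_t$ maximizes $\mathscr L(\cdot,\lambda_t)$}\\
&\le\frac1T\sum_{t=1}^T\mathsf E\mathscr L(x_t,\mu)+\frac D{\sqrt T}&&\text{by Lemma \ref{lem:regret}}\\
&\le\mathscr L(y,\mu)+\frac D{\sqrt T}&&\text{by Jensen's inequality}\\
&\le u(x^*)+\frac D{\sqrt T}&&\text{by Lemma \ref{lem:cut}.}
\end{align*}
Hence
\[
\mathsf E\|\widehat x-x^*\|_1\le\bigl(\mathsf E\|\widehat x-x^*\|_1^2\bigr)^{1/2}\le\sqrt{\frac{2D}\sigma}\,\frac1{T^{1/4}}.
\]
Since $Rx^*\le b$ and $R_i^j\in\{0,1\}$, we have $((R\widehat x)^j-b^j)^+\le\|\widehat x-x^*\|_1$, which gives (\ref{feas}). By concavity and (\ref{bounds}),
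\[
u(x^*)-u(\widehat x)\le\sum_{i=1}^Nu_i'(\widehat x^i)(x^{*,i}-\widehat x^i)\le B\|\widehat x-x^*\|_1,
\]
which gives (\ref{opt}).
\end{proof}

The expectation in the definition of $y$ is what keeps the proof short. If $\mu$ were built from the realized average traffic, it would depend on the whole sample. Lemma \ref{lem:regret} would then not apply, and an additional martingale term would have to be estimated.

The existence of optimal prices in $\Lambda$, which is the starting point in \cite{Rokhlin2019}, is now a by-product. The dual function $q(\lambda)=\max_{x\ge0}\mathscr L(x,\lambda)$ is at least $u(x^*)$ on $\mathbb R^m_+$, while the chain above shows that $\mathsf Eq(\overline\lambda_T)\le u(x^*)+D/\sqrt T$ for all $T$. As a supremum of affine functions, $q$ is lower semicontinuous. It therefore attains its minimum on $\Lambda$, and this minimum equals $u(x^*)$.

\section{Examples}\label{sec:ex}
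The two examples concern Lemma \ref{lem:cut}. They are not needed for the proof.

\begin{example}
Take the network of \cite[Example 1]{Rokhlin2019}, with routes $R_1=(1,1)$, $R_2=(1,0)$, $R_3=(0,1)$ and capacities $b=(2,1)$. The allocation $y=(1,2,1)$ overloads each link by one unit, so $\mu=(B,B)$. The procedure of Lemma \ref{lem:cut} gives
\[
(1,2,1)\ \longrightarrow\ \Bigl(\frac23,\frac43,1\Bigr)\ \longrightarrow\ \Bigl(\frac25,\frac43,\frac35\Bigr)=v.
\]
The total rate removed is $5/3$. This is less than the total overload $2$, because the cut on the first link also relieves the second. The construction uses nothing about the utilities except the bound $B$.
\end{example}

\begin{example}
The charge $B$ in Lemma \ref{lem:cut} cannot be replaced by a smaller constant $c\ge0$ that does not depend on the capacities. Take one link of capacity $b<B/\sigma$ and the utilities $u_i(s)=Bs-N\sigma s^2/2$. Then $x^{*,i}=b/N$. For $y^i=(b+\delta)/N$ with $\delta>0$,
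\[
\mathscr L(y,c)-u(x^*)=\delta\Bigl(B-c-\sigma b-\frac{\sigma\delta}2\Bigr).
\]
If $c<B$, this is positive for small $b$ and $\delta$.
\end{example}

\section{Conclusion}
We have proved the error bounds of \cite{Rokhlin2019} in their original form without duality theory. The regret bound holds against every fixed price vector in the cube, so there is no need to construct and locate an optimal one. It is enough to take the vertex of the cube that charges the links overloaded on average, and to drop the excess traffic on those links.

\begin{thebibliography}{99}

\bibitem{Balseiro2023}
S.\,R.~Balseiro, H.~Lu, and V.~Mirrokni.
The best of many worlds: dual mirror descent for online allocation problems.
\emph{Oper. Res.}, 71(1):101--119, 2023. arXiv:2011.10124.

\bibitem{Beck2014}
A.~Beck, A.~Nedi\'c, A.~Ozdaglar, and M.~Teboulle.
An $O(1/k)$ gradient method for network resource allocation problems.
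\emph{IEEE Trans. Control Netw. Syst.}, 1(1):64--73, 2014.

\bibitem{Clarke1983}
F.\,H.~Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, New York, 1983.

\bibitem{Freund1999}
Y.~Freund and R.\,E.~Schapire.
Adaptive game playing using multiplicative weights.
\emph{Games Econom. Behav.}, 29:79--103, 1999.

\bibitem{Kar2001}
K.~Kar, S.~Sarkar, and L.~Tassiulas.
A simple rate control algorithm for maximizing total user utility.
In \emph{Proc. IEEE INFOCOM}, 2001.

\bibitem{Kelly1998}
F.\,P.~Kelly, A.\,K.~Maulloo, and D.\,K.\,H.~Tan.
Rate control for communication networks: shadow prices, proportional fairness and stability.
\emph{J. Oper. Res. Soc.}, 49(3):237--252, 1998.

\bibitem{Low1999}
S.\,H.~Low and D.\,E.~Lapsley.
Optimization flow control, I: basic algorithm and convergence.
\emph{IEEE/ACM Trans. Netw.}, 7(6):861--874, 1999.

\bibitem{Nesterov2009}
Yu.~Nesterov.
Primal-dual subgradient methods for convex problems.
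\emph{Math. Program.}, 120(1):221--259, 2009.

\bibitem{Rokhlin2019}
D.\,B.~Rokhlin.
Resource allocation in communication networks with large number of users: the stochastic gradient descent method.
arXiv:1905.04382, 2019. Journal version: \emph{Teor. Veroyatnost. i Primenen.}, 66(1):129--148, 2021. Statement numbers refer to the preprint.

\bibitem{Roth2017}
A.~Roth, A.~Slivkins, J.~Ullman, and Z.\,S.~Wu.
Multidimensional dynamic pricing for welfare maximization.
In \emph{Proc. ACM EC}, 2017. arXiv:1607.05397.

\bibitem{Roth2016}
A.~Roth, J.~Ullman, and Z.\,S.~Wu.
Watch and learn: optimizing from revealed preferences feedback.
In \emph{Proc. ACM STOC}, 2016. arXiv:1504.01033.

\bibitem{Vorontsova2021}
E.\,A.~Vorontsova, A.\,V.~Gasnikov, P.\,E.~Dvurechenskii, A.\,S.~Ivanova, and D.\,A.~Pasechnyuk.
Numerical methods for the resource allocation problem in a computer network.
\emph{Zh. Vychisl. Mat. Mat. Fiz.}, 61(2):312--344, 2021. arXiv:1909.13321.

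\bibitem{Zangwill1967}
W.\,I.~Zangwill.
Non-linear programming via penalty functions.
\emph{Management Sci.}, 13(5):344--358, 1967.

\bibitem{Zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{Proc. ICML}, pages 928--936, 2003.

\end{thebibliography}
\end{document}
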